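\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bs}{\boldsymbol{s}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
\textbf{\large Estimating Dynamic Treatment Regimes in Mobile Health\\
Without a Model for the Value Function}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mobile health interventions make treatment decisions repeatedly and with no fixed end
point. V-learning estimates the values of a class of treatment regimes in this setting at
the root-$n$ rate, provided that every state-value function follows a known linear model.
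Later methods replace the linear model with smoothness or with rate conditions on
nuisance estimators. Importance weighting needs no such conditions, but over long
horizons it converges at a polynomially slower rate. We show that in a randomized study
a nearly parametric rate is available with no model and no smoothness. It suffices that
the transition densities be square integrable, and the state need not be fully observed.
The proposed estimator has a closed form and converges at the rate $n^{-1/2+o(1)}$,
uniformly over the class of regimes, for every discount factor and in every dimension.
We determine the leading term of the $o(1)$, including its constant, and prove a matching
minimax lower bound. We also find the shortest follow-up that permits this rate. A
companion estimator admits a uniform Gaussian approximation and yields confidence
intervals for the value of an estimated optimal regime.
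\end{abstract}

\section{Introduction} \label{intro}

In mobile health (mHealth), a device monitors a patient and may intervene many times a
day. A dynamic treatment regime, or policy, specifies how each intervention depends on the
patient's current status, and its value is the expected discounted sum of the utilities
that it produces. Data for comparing regimes are often collected in a micro-randomized
trial, in which treatment is assigned with known probabilities at every decision point
\citep{klasnja}.

\citet{luckett} introduced V-learning for such data. Their main theorem states that the
estimated value converges at the root-$n$ rate, uniformly over a class of policies, with
a Gaussian limit. Inference for the value of the estimated optimal policy follows. The
theorem requires that the state-value function of every policy lie in the span of a known
finite basis. It also requires a fully observed Markov state, a mixing condition, and an
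eigenvalue condition. The recent extension to online estimation by \citet{ganesaraman}
retains the linear model. That model is very restrictive. For the logistic policies used
in both papers, with a binary treatment and a bounded continuous state, it can hold only
if all policies have the same value (Lemma~\ref{linear.lem} below).

Two ways of avoiding the linear model have been studied. The first is to estimate the
value function or an occupancy ratio nonparametrically. Sieve methods give root-$n$
inference under smoothness that increases with the dimension of the state
\citep{shi,wang}. Doubly robust methods do so when the product of two nuisance errors is
$o_P(n^{-1/2})$ \citep{kallus,vanderlaan}. The second way is to rely on the randomization
alone, through importance weighting \citep{precup}. For a single decision this gives the
root-$n$ rate with no smoothness \citep{robins}. Over many decisions it suffers from the
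curse of horizon. Let $\gamma$ be the discount factor and $\kappa$ the second moment of a
one-step importance weight. The variance can be infinite once $\gamma^2\kappa>1$, and
truncating the weighted sum then gives a rate that is polynomially slower than $n^{-1/2}$.
For long-run averages, \citet{hu} and \citet{mehrabi} showed that a polynomial loss is
unavoidable in general if only mixing and overlap of the policies are assumed.

We show that the polynomial loss disappears when the transitions are noisy. Suppose that
the $\ell$-step transition density is square integrable, which holds with $\ell=1$ for
any bounded density on a bounded set. When $\gamma^2\kappa>1$, our estimator has error
\begin{equation} \label{rate}
n^{-1/2}\exp\left[\left\{\frac{\ell}{2}\log(\gamma^2\kappa)+o(1)\right\}
\frac{\log n}{\log\log n}\right]=n^{-1/2+o(1)},
\end{equation}
uniformly over the class of policies. It uses no basis, smoothness, eigenvalue condition,
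or mixing condition, and part of the state may be hidden. For stationary, geometrically
mixing trajectories of length $T$, $n$ can be replaced by $nT$. We prove that this rate is
minimax, including the constant in the exponent. We also prove that the follow-up needed
for a rate $n^{-1/2+o(1)}$ is $\{\ell+o(1)\}\log n/\log\log n$.

The closest earlier work is that of \citet{sekhari}. For a transition kernel of finite
rank, they estimate the first few mean rewards by importance weighting and extrapolate
using the recurrence supplied by the Cayley--Hamilton theorem. Their sample complexity is
exponential in the rank. We adopt their idea of extrapolating early rewards, but our
kernels may have infinite rank, and we replace the characteristic polynomial by the
regularized Fredholm determinant of \citet{carleman}. The rapid convergence afforded by
compact operators and their determinants is well known in numerical analysis and dynamics
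\citep{nevanlinna,pollicott}. So are Pad\'e approximation and its least squares variants
\citep{baker,bonizzoni} and extrapolation of analytic functions from noisy data
\citep{demanet}. To our knowledge, the rate~(\ref{rate}), its optimality, and the
accompanying inference are new.

Section~\ref{offline} gives the setup and the estimator. Section~\ref{inference} adapts
it to confidence intervals and to long trajectories. Section~\ref{theory} contains the
upper and lower bounds and the distribution theory, and Section~\ref{conc} discusses
limitations. All proofs are in the Appendix.

\section{Offline estimation from randomized data} \label{offline}

We observe $n$ independent copies of $(\bS^1,A^1,\ldots,\bS^T,A^T,\bS^{T+1})$. Here
$\bS^t\in\mathbb{R}^p$ is the patient information available at time $t$, the treatment
$A^t$ lies in a finite set $\mathcal{A}$, and $T$ may depend on $n$. The utility is
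$U^t=u(\bS^{t+1},A^t,\bS^t)$ for a known function $u$ with $|u|\le1$. We suppose that
$\bS^t$ is a fixed function of a state $X^t$ taking values in a standard Borel space.
Given the past through $(X^t,A^t)=(x,a)$, the next state has law $P(\cdot\mid x,a)$, which
does not depend on $t$. The fully observed model of \citet{luckett} is the case
$X^t=\bS^t$.

A policy $\pi$ selects treatment $a$ with probability $\pi(a;\bs)$, and $\Pi$ is a
prespecified class of policies. Under $\pi$, the state is a Markov chain with kernel
$P_\pi(x,\cdot)=\sum_a\pi(a;\bs)P(\cdot\mid x,a)$. Let $r_\pi(x)$ be its expected one-step
utility, and let the reference distribution $\cR$ be the law of $X^1$. Define
\[
v_k(\pi)=\int P_\pi^kr_\pi\,\mathrm{d}\cR,\qquad
F_\pi(z)=\sum_{k\ge0}v_k(\pi)z^k,\qquad |z|<1 .
\]
Thus $v_k(\pi)$ is the mean utility at time $k+1$, and the value of $\pi$ for a discount
factor $\gamma\in(0,1)$ is $V_\cR(\pi)=F_\pi(\gamma)$. We make two assumptions on the
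data-generating model.

\begin{assumption} \label{random.assume}
Sequential randomization and positivity:
$P(A^t=a\mid X^1,A^1,\ldots,X^t)=\mu^t(a;\bS^t)$ for known functions $\mu^t\ge c_0>0$.
\end{assumption}

\begin{assumption} \label{density.assume}
Square-integrable transitions: there are an integer $\ell\ge1$ and a constant $K\ge1$ such
that, for each $\pi\in\Pi$ and some probability measure $\lambda$, we have
$P_\pi^\ell(x,\mathrm{d}y)=p_\pi(x,y)\lambda(\mathrm{d}y)$ and
$\mathrm{d}\cR=g\,\mathrm{d}\lambda$, with
\[
\iint p_\pi(x,y)^2\lambda(\mathrm{d}x)\lambda(\mathrm{d}y)\le K^2,\qquad
\int g^2\,\mathrm{d}\lambda\le K^2 .
\]
\end{assumption}

Neither $K$ nor $\lambda$ needs to be known, and $\lambda$ may depend on $\pi$. Let $\E_n$
denote the empirical mean over patients, and put
\[
f_{k,\pi}=U^{k+1}\prod_{t=1}^{k+1}\frac{\pi(A^t;\bS^t)}{\mu^t(A^t;\bS^t)},\qquad
\widehat v_k(\pi)=\E_nf_{k,\pi},\qquad
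\kappa=\sup_{\pi\in\Pi,\,t,\,\bs}\ \sum_a\frac{\pi(a;\bs)^2}{\mu^t(a;\bs)} .
\]
The constant $\kappa\in[1,1/c_0]$ is known from the design. Successive conditioning under
assumption~\ref{random.assume} gives
\begin{equation} \label{moments}
\E f_{k,\pi}=v_k(\pi),\qquad \E f_{k,\pi}^2\le\kappa^{k+1}.
\end{equation}
The early coefficients of $F_\pi$ can therefore be estimated accurately. The next lemma
provides the structure that lets us recover the contribution of the later ones. For a power
series $h(z)=\sum_kh_kz^k$ and $b>0$, write $\|h\|_b=\sum_k|h_k|b^k$.

\begin{lem} \label{fredholm.lem}
Under assumption~\ref{density.assume}, for each $\pi\in\Pi$ there are entire functions
$D_\pi$ and $H_\pi$ such that $D_\pi F_\pi=H_\pi$ on the open unit disc and
\[
|D_\pi(z)|\ge(1-|z|)^{K^2}\quad\text{for }|z|<1,\qquad
\|D_\pi\|_b+\|H_\pi\|_b\le\exp(Cb^{2\ell})\quad\text{for }b\ge1,
\]
where $C$ depends only on $K$ and $\ell$.
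\end{lem}

The coefficients of $F_\pi$ need not decay at all, whereas those of $D_\pi$ and $H_\pi$
decay faster than any geometric sequence. This suggests searching for a polynomial $D$
such that both $D$ and $DF_\pi$ have rapidly decaying coefficients. Fix an integer
$m\le T$ and a radius $b\ge1$. Let $[h]$ denote the part of a power series $h$ of degree
less than $m$, and let $\widehat F_\pi(z)=\sum_{k<m}\widehat v_k(\pi)z^k$. Given a complex
$z$ with $|z|<1$, let $\widehat D$ minimize
\begin{equation} \label{criterion}
Q(D)=\sum_{k<m}b^{2k}\left\{|D_k|^2+|(D\widehat F_\pi)_k|^2\right\}
\end{equation}
over polynomials of degree less than $m$ with $D(z)=1$. We define $\widetilde F_\pi(z)$ as
the projection of $[\widehat D\widehat F_\pi](z)$ onto the disc of radius $(1-|z|)^{-1}$
about zero. The estimated value is
\[
\widehat V_n(\pi)=\widetilde F_\pi(\gamma),
\]
and the estimated optimal policy, $\widehat\pi_n$, is any policy that maximizes
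$\widehat V_n$ over $\Pi$ to within $1/n$.

The minimization has a closed form. Let $\Gamma$ be the $m\times m$ lower triangular
Toeplitz matrix with first column $\{\widehat v_k(\pi)\}_{k<m}$. Put
$W=\mathrm{diag}(1,b^2,\ldots,b^{2m-2})$, $\Omega=W+\Gamma^\T W\Gamma$, and
$\boldsymbol{e}=(1,z,\ldots,z^{m-1})^\T$. Then
\[
[\widehat D\widehat F_\pi](z)=
\frac{\boldsymbol{e}^\T\Gamma\Omega^{-1}\overline{\boldsymbol{e}}}
{\boldsymbol{e}^\T\Omega^{-1}\overline{\boldsymbol{e}}}.
\]
The polynomial $\widehat D$ need not converge to $D_\pi$, and it may have zeros in the unit
disc. Unless stated otherwise, we use
\begin{equation} \label{tuning}
b^{2\ell}=\frac{\log n}{(\log\log n)^2},\qquad
m=\left\lceil\frac{\log n}{\log(b^2\kappa)}\right\rceil
=\{\ell+o(1)\}\frac{\log n}{\log\log n}.
\end{equation}

\section{Inference and estimation from long trajectories} \label{inference}

The estimator $\widehat V_n$ is a nonlinear function of sample means. For inference we use
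importance weighting over a somewhat longer window and extrapolate only the tail. Let
\[
L=\max\left\{m,\left\lceil\frac{m(2+\log\kappa)}{\log(1/\gamma)}\right\rceil\right\},
\qquad \psi_\pi=\sum_{k<L}\gamma^kf_{k,\pi}.
\]
Write $\langle h\rangle$ for the average of $h(z)$ over the circle $|z|=\gamma^{1/2}$, and
define
\begin{equation} \label{companion}
\check V_n(\pi)=\E_n\psi_\pi+\mathrm{Re}\left\langle
\widetilde F_\pi(z)\frac{(\gamma/z)^L}{1-\gamma/z}\right\rangle .
\end{equation}
With $F_\pi$ in place of $\widetilde F_\pi$, the second term is exactly
$\sum_{k\ge L}\gamma^kv_k(\pi)$, because $\langle z^{-k}F_\pi(z)\rangle=v_k(\pi)$. We will
show that the error in this term is $o_P(n^{-1/2})$, so that it can be ignored when
computing a standard error. Let $\sigma_n^2(\pi)$ be the variance of $\psi_\pi$ and
$\widehat\sigma_n^2(\pi)$ its sample variance.

Many mHealth studies follow a few patients for a long time. Let $N=nT$ and
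$w=\lceil(\log N)^2\rceil$. From each trajectory we take $\max(1,\lfloor T/w\rfloor)$
windows, starting at times $1,1+w,1+2w,\ldots$. Each window contains $m$ transitions for
$\widehat V_n$, or $L$ transitions for $\check V_n$. We treat the windows as separate
patients and use their total number, $n'$, in~(\ref{tuning}). Note that
$N/(2w)\le n'\le N$.

\section{Theoretical results} \label{theory}

Assumptions~\ref{random.assume} and~\ref{density.assume} are in force in
Theorems~\ref{main.value} and~\ref{main.policy}, together with a condition on the size of
$\Pi$. Let $\|h\|_*=\sup_t\{\E h(A^t;\bS^t)^2\}^{1/2}$, and let $N_{[]}(\epsilon)$ be the
least number of brackets of $\|\cdot\|_*$-size $\epsilon$ that cover $\Pi$. Expectations of
suprema are outer expectations where necessary.

\begin{assumption} \label{entropy.assume}
There are $c_1,d\ge1$ such that $N_{[]}(\epsilon)\le(c_1/\epsilon)^d$ for
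$0<\epsilon\le1$.
\end{assumption}

\begin{rmrk}
Assumption~\ref{density.assume} holds with $\ell=1$ if the state lies in a bounded subset
of a Euclidean space and the initial and transition densities are bounded. The densities
may vanish and need not be continuous. If the state stacks the last $\ell$ values of a
bounded process with bounded conditional densities, the assumption holds with that $\ell$.
It also holds for $X^{t+1}=\alpha X^t+h(X^t,A^t)+e^t$ with $|\alpha|<1$, $h$ bounded and
measurable, and Gaussian errors and initial state; take $\lambda$ to be Gaussian with a
large variance. Assumption~\ref{entropy.assume} holds for logistic policies with a compact
parameter set if $\sup_t\E\|\bS^t\|^2<\infty$, by the Lipschitz bound in the appendix of
\citet{luckett}. It also holds for deterministic linear threshold rules if the $\bS^t$ lie
in a bounded set and have uniformly bounded densities.
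\end{rmrk}

Theorem~\ref{main.value} is the counterpart, without a value model, of the main theorem of
\citet{luckett}. Put
\[
r_n=n^{-1/2}\max(1,\gamma^2\kappa)^{m/2}.
\]

\begin{thm} \label{main.value}
Under assumptions~\ref{random.assume}--\ref{entropy.assume}, there is a constant $C$
depending only on $(c_0,c_1,d,K,\ell)$ for which the following statements are true.
\begin{enumerate}
\item \label{p1} If $n\ge C$ and $T\ge m$, then for every $\gamma\in(0,1)$,
\[
\E\sup_{\pi\in\Pi}\left|\widehat V_n(\pi)-V_\cR(\pi)\right|\le
(1-\gamma)^{-2K^2}\exp\left\{\frac{C\log n}{(\log\log n)^2}\right\}r_n .
\]
For fixed $\gamma$ the bound is $n^{-1/2+o(1)}$, and it has the form~(\ref{rate}) when
$\gamma^2\kappa>1$.
\item \label{p2} Fix $\delta\in(0,1)$, suppose that
$T\le(1-\delta)\ell\log n/\log\log n$, and use $m=T$ and $b^{2\ell}=T$. For all large $n$,
the expectation in part~\ref{p1} is at most $(1-\gamma)^{-2K^2}C^TT^{-T/(2\ell)}$.
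\item \label{p3} Fix $\gamma$ and suppose that $T\ge L$. On a suitable probability space
there are tight, mean zero Gaussian processes $\mathbb{Z}_n$ in $\ell^\infty(\Pi)$, with
covariance $\mathrm{cov}(\psi_{\pi_1},\psi_{\pi_2})$, such that
\[
\sup_{\pi\in\Pi}\left|\sqrt n\left\{\check V_n(\pi)-V_\cR(\pi)\right\}
-\mathbb{Z}_n(\pi)\right|\xrightarrow{P}0 .
\]
Moreover, $\sup_\pi|\widehat\sigma_n(\pi)-\sigma_n(\pi)|\xrightarrow{P}0$ and
$\sup_\pi\sigma_n(\pi)\le n^{O(1/\log\log n)}$.
\item \label{p4} Suppose also that $\mu^t=\mu$, that $\cR$ is invariant for $P_\mu$, and
that
\begin{equation} \label{mixing}
\int\|P_\mu^j(x,\cdot)-\cR\|_{\mathrm{TV}}\,\mathrm{d}\cR(x)\le c_2e^{-j/c_2},
\qquad j\ge1 .
\end{equation}
Then parts~\ref{p1} and~\ref{p3} hold for the windowed estimators, with $n'$ in place of
$n$ and with $C$ depending also on $c_2$. In particular, (\ref{rate}) holds with $N=nT$ in
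place of $n$, even if $n=1$.
\end{enumerate}
\end{thm}

The bound in part~\ref{p1} is polynomial in the effective horizon $(1-\gamma)^{-1}$. The
next theorem concerns the estimated policy. Define
$\tau_n(\pi)=\sqrt n\{\check V_n(\pi)-V_\cR(\pi)\}/\widehat\sigma_n(\pi)$.

\begin{thm} \label{main.policy}
Let assumptions~\ref{random.assume}--\ref{entropy.assume} hold and fix $\gamma$.
\begin{enumerate}
\item \label{q1} If $T\ge m$, the expected regret
$\E\{\sup_{\pi\in\Pi}V_\cR(\pi)-V_\cR(\widehat\pi_n)\}$ is at most $1/n$ plus twice the
bound in part~\ref{p1} of Theorem~\ref{main.value}. If $\Pi=\{\pi_\beta\}$ and the value
has a unique, well separated maximizer $\beta_0$, then the parameter of $\widehat\pi_n$
converges to $\beta_0$ in probability.
\item \label{q2} Let $T\ge L$. Suppose that there are $\pi_0\in\Pi$ and $c,\alpha>0$ with
$V_\cR(\pi_0)-V_\cR(\pi)\ge c\|\pi-\pi_0\|_*^\alpha$ for all $\pi\in\Pi$, and that
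$\liminf_n\sigma_n(\pi_0)>0$. Then $\tau_n(\widehat\pi_n)\rightsquigarrow N(0,1)$.
\item \label{q3} Let $T\ge L$. If $\pi_n'\in\Pi$ is estimated from an independent sample and
$1/\sigma_n(\pi_n')=O_P(1)$, then $\tau_n(\pi_n')\rightsquigarrow N(0,1)$, whether or not the
optimal policy is unique.
\end{enumerate}
\end{thm}

For logistic policies with bounded states and a compact parameter set, the value is real
analytic in $\beta$. The growth condition in part~\ref{q2} then holds at any unique interior
maximizer, by the \L ojasiewicz inequality \citep{bierstone}.

Theorem~\ref{main.lower} shows that neither the rate nor the length of follow-up can be
improved, even if the state is one-dimensional and fully observed.

\begin{thm} \label{main.lower}
Fix $\ell\ge1$, $K>1$, $c_2\ge4^\ell$, and $\gamma\in(0,1)$. Let $\mu\ge c_0$ and $\pi$ be
any two policies that do not depend on the state and for which
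$\kappa=\sum_a\pi(a)^2/\mu(a)>\gamma^{-2}$. Let $\Pi=\{\mu,\pi\}$. Let $\mathcal{M}$ be the
set of stationary models with treatments drawn from $\mu$, $X^t=\bS^t\in[0,1]$, and
$U^t=\mathrm{sign}(\bS^{t+1}-1/2)$ that satisfy~(\ref{mixing}) and
assumption~\ref{density.assume} with $\lambda$ equal to Lebesgue measure. There is a $c>0$
such that, as $N=nT\to\infty$, every estimator $\overline V$ satisfies
$\sup_{\mathcal{M}}P\{|\overline V-V_\cR(\pi)|\ge\Delta\}\ge1/8$ for each of the following
choices of $\Delta$.
\begin{enumerate}
\item \label{l1} $\Delta=N^{-1/2}(\gamma^2\kappa)^{\{\ell/2+o(1)\}\log N/\log\log N}$.
\item \label{l2} $\Delta=c^TT^{-T/(2\ell)}$.
\end{enumerate}
The same bounds hold for the regret of any rule that selects a policy from $\Pi$.
\end{thm}

Theorems~\ref{main.value} and~\ref{main.lower} determine the minimax risk over
$\mathcal{M}$ on both sides of $T^*=\ell\log N/\log\log N$. If $T\ge(1+\delta)T^*$, it
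is~(\ref{rate}) with $N$ in place of $n$. If $T\le(1-\delta)T^*$, it is
$T^{-T/(2\ell)}e^{O(T)}$, which is at least $N^{-(1-\delta)/2+o(1)}$.

\begin{rmrk} \label{safeguard}
The root-$n$ rate need not be given up when a value model happens to be correct. Let
$V_n^\dagger$ be any other estimator, such as V-learning, and let
$\delta_n=r_n\exp\{\log n/(\log\log n)^{3/2}\}$. Project $V_n^\dagger(\pi)$ onto the
interval $\widehat V_n(\pi)\pm\delta_n$. The result still has the rate~(\ref{rate}). By
part~\ref{p1} of Theorem~\ref{main.value}, $\sup_\pi|\widehat V_n-V_\cR|=o_P(\delta_n)$.
Hence, if $\sup_\pi|V_n^\dagger-V_\cR|=O_P(n^{-1/2})$, the projected estimator equals
$V_n^\dagger$ on all of $\Pi$ with probability tending to one and inherits its limit
distribution.
\end{rmrk}

\begin{rmrk} \label{variants}
Four variants are verified in the Appendix. (i) If $\ell$ is unknown, taking
$b=\log\log n$ in the formula for $m$ gives the rate $n^{-1/2+o(1)}$ for every $\ell$.
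(ii) If $\Pi$ has only a finite bracketing integral, as in \citet{luckett},
part~\ref{p1} of Theorem~\ref{main.value} holds with $c_0^{-2}$ in place of $\kappa$
throughout. (iii) The lower bound in part~\ref{l1} of Theorem~\ref{main.lower} holds with
$1/4$ in place of $\ell/2$ even if all transition densities lie in $[1/2,2]$. (iv) If
assumption~\ref{density.assume} and~(\ref{mixing}) are dropped, that lower bound becomes
$N^{-1/2+c}$ for some $c>0$.
\end{rmrk}

Our last result explains why it matters to remove the linear model.

\begin{lem} \label{linear.lem}
Let $X^t=\bS^t$ lie in a bounded set, let $\mathcal{A}=\{0,1\}$, and let
$\pi_\beta(1;\bs)=\exp(\bs^\T\beta)/\{1+\exp(\bs^\T\beta)\}$. Suppose that $\cR$ and all
transition laws have no atoms. If the state-value functions of the policies $\pi_\beta$,
for $\beta$ in an open ball, span a finite-dimensional space, then all policies have the
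same value $V_\cR$.
\end{lem}

\section{Conclusion} \label{conc}

In a randomized mHealth study with square-integrable transitions, a class of regimes can be
evaluated and optimized at a nearly parametric rate without modeling the value function.
The curse of horizon costs exactly the subpolynomial factor in~(\ref{rate}), and normal
confidence intervals remain available.

Our assumptions are not nested with those of V-learning. We require bounded utilities,
noisy transitions, and follow-up that grows slowly with the sample size. The argument also
relies on known randomization probabilities and time-homogeneous dynamics. The guarantees
are asymptotic. The constant $K$ can grow quickly with the dimension, the term
$1/\log\log n$ decays slowly, and we have not studied performance in small samples. The
intervals based on $\check V_n$ have length at most $n^{-1/2+O(1/\log\log n)}$, but we do
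not claim the optimal constant in this exponent. Data-driven choices of $b$ and $m$, and
the use of a working value model as a control variate in $\widehat v_k$, are natural next
steps.

\section*{Appendix}

Write $\G_n=\sqrt n(\E_n-\E)$. The constant $C$ may change from line to line. The proofs of
the theorems use Lemmas~\ref{stability.lem} and~\ref{maximal.lem}, which appear at the end.

\begin{proof}[Proof of Lemma~\ref{fredholm.lem}]
We use the following classical facts \citep[see][Section XI.6]{dunford}. Let $\mathcal{P}$
be a Hilbert--Schmidt operator with Hilbert--Schmidt norm at most $K$, and let $\zeta_j$ be
its nonzero eigenvalues, repeated according to algebraic multiplicity. Then
$\sum_j|\zeta_j|^2\le K^2$, and
$\varphi(\omega)=\prod_j(1-\omega\zeta_j)e^{\omega\zeta_j}$ is entire. The function
$\varphi(\omega)(I-\omega\mathcal{P})^{-1}$ extends to an entire operator-valued function,
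and
\begin{equation} \label{carleman.ineq}
|\varphi(\omega)|\le e^{K^2|\omega|^2/2},\qquad
\left\|\varphi(\omega)(I-\omega\mathcal{P})^{-1}\right\|\le e^{(1+K^2|\omega|^2)/2}.
\end{equation}
The second bound is Carleman's inequality.

Let $\mathcal{P}$ be the integral operator on $L_2(\lambda)$ with kernel $p_\pi$. For
$i\ge0$ and $0\le j<\ell$ we have
$v_{i\ell+j}(\pi)=\int g\,\mathcal{P}^i(P_\pi^jr_\pi)\,\mathrm{d}\lambda$, and
$|P_\pi^jr_\pi|\le1$. Define the entire functions
\[
D_\pi(z)=\varphi(z^\ell),\qquad
H_\pi(z)=\sum_{j<\ell}z^j\int g\,\varphi(z^\ell)(I-z^\ell\mathcal{P})^{-1}
(P_\pi^jr_\pi)\,\mathrm{d}\lambda .
\]
The Neumann series gives $D_\pi F_\pi=H_\pi$ near zero, and hence on the unit disc.
By~(\ref{carleman.ineq}), both $|D_\pi|$ and $|H_\pi|$ are at most
$\ell(2b)^\ell K\exp[\{1+K^2(2b)^{2\ell}\}/2]$ on the circle $|z|=2b$. Cauchy's estimates
give $\|h\|_b\le2\max_{|z|=2b}|h(z)|$ for entire $h$, which proves the upper bound.

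For the lower bound, each $\zeta_j$ is also an eigenvalue of the transposed operator
$h\mapsto\int h(x)p_\pi(x,\cdot)\lambda(\mathrm{d}x)$, by compactness. This operator is a
contraction in $L_1(\lambda)$, and $L_2(\lambda)\subset L_1(\lambda)$. Thus
$|\zeta_j|\le1$. For $|\omega|<1$, it follows that
\[
\log|\varphi(\omega)|=-\sum_j\mathrm{Re}\sum_{i\ge2}\frac{(\omega\zeta_j)^i}{i}
\ge-\sum_j|\zeta_j|^2\sum_{i\ge1}\frac{|\omega|^i}{i}\ge K^2\log(1-|\omega|).
\]
Take $\omega=z^\ell$ and use $|z|^\ell\le|z|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main.value}]
We begin with a bound that holds for any $b\ge1$ and any $m\le T$ with $m=o(\log n)$. For
$k<m$, telescoping the product in $f_{k,\pi}$ shows that these functions satisfy the
conditions of Lemma~\ref{maximal.lem} with $j=m$ and $B=mc_0^{-m}=n^{o(1)}$. By that lemma,
(\ref{moments}), and Minkowski's inequality, for large $n$ and every $x>0$,
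\[
\left(\E\sup_\pi\left\|\widehat F_\pi-[F_\pi]\right\|_x^2\right)^{1/2}\le
\epsilon_n(x):=Cm\left(\frac{\log n}{n}\right)^{1/2}\max(1,x^2\kappa)^{m/2}.
\]
Lemma~\ref{stability.lem} and the Cauchy--Schwarz inequality now give, for $0<x<1$,
\begin{equation} \label{master}
\E\sup_\pi\sup_{|z|=x}\left|\widetilde F_\pi(z)-F_\pi(z)\right|\le
\frac{\sqrt m\exp(Cb^{2\ell})}{(1-x)^{2K^2}}\{1+\epsilon_n(b)\}
\left\{\epsilon_n(x)+(x/b)^m\right\}.
\end{equation}

Proof of part~\ref{p1}: Under~(\ref{tuning}), $n\le(b^2\kappa)^m\le nb^2\kappa$. Therefore
$\epsilon_n(b)\le Cmb\sqrt{\log n}$ and $(x/b)^m\le n^{-1/2}(x^2\kappa)^{m/2}$. Any fixed
power of $\log n$ can be absorbed into $\exp(Cb^{2\ell})$. Thus the left side
of~(\ref{master}) is at most
\begin{equation} \label{circle}
(1-x)^{-2K^2}\exp\left\{\frac{C\log n}{(\log\log n)^2}\right\}
n^{-1/2}\max(1,x^2\kappa)^{m/2}.
\end{equation}
Set $x=\gamma$.

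Proof of part~\ref{p2}: For large $n$ we have $\log T\le\log\log n$, so
$(b^2\kappa)^T=T^{T/\ell}\kappa^T\le n^{1-\delta+o(1)}$. Hence $\epsilon_n(b)\le1$ and
$\epsilon_n(\gamma)\le\epsilon_n(1)=b^{-T}\epsilon_n(b)\le b^{-T}$. Substitute these bounds
and $b^{2\ell}=T$ in~(\ref{master}).

Proof of part~\ref{p3}: By~(\ref{moments}) and the identity following~(\ref{companion}),
\[
\left|\sqrt n\{\check V_n(\pi)-V_\cR(\pi)\}-\G_n\psi_\pi\right|\le
\frac{\sqrt n\,\gamma^{L/2}}{1-\gamma^{1/2}}
\sup_{|z|=\gamma^{1/2}}\left|\widetilde F_\pi(z)-F_\pi(z)\right| .
\]
The definition of $L$ gives $\gamma^{L/2}\le e^{-m}\kappa^{-m/2}$, and~(\ref{circle}) at
$x=\gamma^{1/2}$ is at most $n^{-1/2}\kappa^{m/2}e^{o(m)}$. Consequently,
\begin{equation} \label{linearization}
\E\sup_\pi\left|\sqrt n\{\check V_n(\pi)-V_\cR(\pi)\}-\G_n\psi_\pi\right|
\le e^{-m+o(m)}\to0 .
\end{equation}

The functions $\psi_\pi$ satisfy the conditions of Lemma~\ref{maximal.lem} with $j=L$ and
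$B=B_n:=L^2c_0^{-L}=n^{O(1/\log\log n)}$. Their squares do so with $B=2B_n^2$. It follows
that $\sigma_n(\pi)\le B_n$ and
$\sup_\pi|\widehat\sigma_n^2(\pi)-\sigma_n^2(\pi)|=O_P(n^{-1/2+o(1)})$, which proves the two
claims about the variance. The same lemma gives, for every fixed $a>0$,
\begin{equation} \label{oscillation}
\sup_{\|\pi-\pi'\|_*\le n^{-a}}|\G_n(\psi_\pi-\psi_{\pi'})|\xrightarrow{P}0 .
\end{equation}
The standard deviation of $\psi_\pi-\psi_{\pi'}$ is at most $B_n\|\pi-\pi'\|_*$. By
assumption~\ref{entropy.assume} and Dudley's entropy bound
\citep[Corollary 2.2.8]{vaart}, $\mathbb{Z}_n$ has a tight version, and the expectation of
$\sup_{\|\pi-\pi'\|_*\le n^{-a}}|\mathbb{Z}_n(\pi)-\mathbb{Z}_n(\pi')|$ is
$O(B_nn^{-a}\sqrt{\log n})=o(1)$.

It remains to couple the two processes on an $n^{-a}$-net of $\Pi$. Take $a=1/(20d)$, so
that the net has $J=O(n^{1/20})$ points. We use Yurinskii's coupling
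\citep[Chapter 10, Theorem 10]{pollard}. It states that if $\xi_i$ are independent mean zero
vectors in $\mathbb{R}^J$, $\eta>0$, and $\theta=J\eta^{-3}\sum_i\E\|\xi_i\|^3$, then
$\sum_i\xi_i$ can be coupled with a mean zero Gaussian vector of the same covariance so that
their distance exceeds $3\eta$ with probability at most $C\theta(1+|\log\theta|/J)$. Here
$\|\xi_i\|\le2B_n\sqrt{J/n}$. With $\eta=n^{-1/10}$, we obtain
$\theta\le n^{1/8+3/10-1/2+o(1)}\to0$. Extend the Gaussian vector to the process
$\mathbb{Z}_n$ using the conditional law of that process given its values on the net. The
result follows from~(\ref{linearization}) and the two oscillation bounds.

Proof of part~\ref{p4}: By stationarity, every window has the law of the first one.
Successive windows from a patient are separated by at least $w/2$ transitions when $N$ is
large. Apply~(\ref{mixing}) and the Markov property to one window at a time. The joint law of
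the windows is then within $Nc_2\exp\{-w/(2c_2)\}=o(N^{-1})$, in total variation, of the law
of $n'$ independent windows. Part~\ref{p3} transfers by coupling. Part~\ref{p1} transfers
because the error of $\widehat V_n$ is at most $2/(1-\gamma)$. Finally, $N/n'\le2w$, and this
factor is absorbed by the $o(1)$ in~(\ref{rate}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main.policy}]
Proof of part~\ref{q1}: The regret is at most $2\sup_\pi|\widehat V_n(\pi)-V_\cR(\pi)|+1/n$.
It therefore tends to zero in probability, and a well separated maximum gives consistency.

Proof of parts~\ref{q2} and~\ref{q3}: By the Berry--Esseen theorem, the Kolmogorov distance
from the law of $\G_n\psi_\pi/\sigma_n(\pi)$ to $N(0,1)$ is at most
$CB_n/\{\sqrt n\,\sigma_n(\pi)\}$. Apply this conditionally on $\pi_n'$. Together
with~(\ref{linearization}) and the uniform consistency of $\widehat\sigma_n$, it proves
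part~\ref{q3}, and hence also $\tau_n(\pi_0)\rightsquigarrow N(0,1)$ in the setting of
part~\ref{q2}. In that setting, part~\ref{q1} and the growth condition give
$\|\widehat\pi_n-\pi_0\|_*\le n^{-1/(3\alpha)}$ with probability tending to one. Then
$\G_n(\psi_{\widehat\pi_n}-\psi_{\pi_0})=o_P(1)$ by~(\ref{oscillation}), and
$|\sigma_n(\widehat\pi_n)-\sigma_n(\pi_0)|\le B_n\|\widehat\pi_n-\pi_0\|_*=o_P(1)$. Thus
$\tau_n(\widehat\pi_n)=\tau_n(\pi_0)+o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main.lower}]
We pass a weak signal along a noisy shift register and conceal the register by a random
recoding of the state. Hidden chains driven by runs of treatment appear in the lower bound
of \citet{hu}, and concealment in a large observation space appears in that of
\citet{sekhari}.

\emph{The register.} Let $\rho(a)=\pi(a)/\mu(a)$. Choose $\delta\in(0,1/2]$ with
$\exp\{(\ell+1)\delta^2\}\le K^2$. For an integer $k\ge1$, put
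$\varepsilon=\delta k^{-1/(2\ell)}$ and $\vartheta=c_0\varepsilon$. Let $\eta\in(0,1]$ and
$\sigma\in\{-1,1\}$. The register is $Z^t=(Z_0^t,\ldots,Z_k^t)\in\{-1,1\}^{k+1}$. Given $Z^t$
and $A^t=a$, the coordinates of $Z^{t+1}$ are independent. The mean of $Z_0^{t+1}$ is
$\sigma\eta\vartheta\{\rho(a)-1\}$, and the mean of $Z_j^{t+1}$ is
$\vartheta\rho(a)Z_{j-1}^t$ for $1\le j\le k$. These means are at most $\varepsilon$ in
absolute value. Set $U^t=Z_k^{t+1}$, and run the chain in stationarity over all integer
times, with independent treatments drawn from $\mu$.

Given all treatments, the diagonals $(Z_j^{t+j})_{0\le j\le k}$ are independent across $t$.
The $U^t$ are therefore conditionally independent, with means
\begin{equation} \label{signal}
x_t=\sigma\eta\vartheta^{k+1}\{\rho(A^{t-k})-1\}\prod_{i=t-k+1}^t\rho(A^i).
\end{equation}
The mean of $\rho$ is 1 under $\mu$ and $\kappa$ under $\pi$. If $\pi$ is followed from time
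1 onward, the mean utility is thus zero for $t\le k$ and
$\sigma\eta\vartheta^{k+1}(\kappa-1)\kappa^k$ afterward. Hence
\begin{equation} \label{gap}
V_\cR(\mu)=0,\qquad V_\cR(\pi)=\sigma\Delta,\qquad
\Delta=\frac{\eta\vartheta^{k+1}(\kappa-1)(\gamma\kappa)^k}{1-\gamma}.
\end{equation}

\emph{The assumptions.} Condition on $Z^t$ and the next $\ell$ treatments. The coordinates
of $Z^{t+\ell}$ are independent. Those with index below $\ell$ have absolute mean at most
$\delta$, and the others, of which there are at most $k$, have absolute mean at most
$\varepsilon^\ell$. For independent signs with means $y_j$, the density with respect to the
uniform law has squared $L_2$ norm $\prod_j(1+y_j^2)$. Here this is at most
$\exp(\ell\delta^2+k\varepsilon^{2\ell})\le K^2$. By Jensen's inequality, the bound persists
after averaging over treatments drawn from $\pi$ or $\mu$. It also holds for the stationary
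law, which is a mixture of these conditional laws. This verifies
assumption~\ref{density.assume}.

Next, start two registers from different states and give them the same treatments. After $j$
steps their laws are products that differ in at most $k$ factors, each by at most
$\varepsilon^j$ in total variation. For $j\ge2\ell$, $k\varepsilon^j\le2^{-j}$. The left side
of~(\ref{mixing}) is therefore at most $4^\ell2^{-j}\le c_2e^{-j/c_2}$ for every $j$.

\emph{The recoding.} Let $I^t$ be independent labels, uniform on $\{1,\ldots,J\}$, and fix a
map $\phi:\{1,\ldots,J\}\to\{-1,1\}^k$. Consider the triple consisting of $I^t$, the
coordinatewise product of $(Z_0^t,\ldots,Z_{k-1}^t)$ with $\phi(I^t)$, and $Z_k^t$. Divide
$[0,1]$ into $J2^{k+1}$ equal intervals, one for each value of the triple, placing those with
$Z_k^t=1$ in the right half. Draw $\bS^t$ uniformly from the interval of the current triple.
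For fixed $\phi$, the triple is a bijective recoding of $(I^t,Z^t)$. Thus $\bS^t$ is a fully
observed Markov state, the preceding bounds hold for Lebesgue measure, and the model belongs
to $\mathcal{M}$.

Now draw $\phi$ uniformly at random, once for the whole sample. Take $J$ so large that the
$n(T+1)$ observed labels are distinct with probability at least $7/8$. When they are
distinct, the masks $\phi(I^t)$ are independent and uniform. For each $\sigma$, the law of the
data is therefore within $1/8$ in total variation of the law obtained with a fresh mask for
every observation. Under the latter law, the data consist of
$(A^1,\ldots,A^T,U^0,\ldots,U^T)$ for each patient, together with independent noise whose law
does not depend on $\sigma$. Let $\mathbb{Q}_\sigma$ be the law of these treatments and
utilities.

If $\|\mathbb{Q}_1-\mathbb{Q}_{-1}\|_{\mathrm{TV}}\le1/2$, the two mixture laws are within
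$3/4$ of each other. Every test of $\sigma$ then errs with probability at least $1/8$ for
some $(\sigma,\phi)$. By~(\ref{gap}), an estimate with the wrong sign has error at least
$\Delta$, and selecting the wrong policy has regret $\Delta$. It remains to choose $k$ and
$\eta$.

Proof of part~\ref{l1}: For $|x|\le1/2$, the Kullback--Leibler divergence between signs with
means $x$ and $-x$ is $x\log\{(1+x)/(1-x)\}\le4x^2$. Revealing the treatments before time 1
can only increase the divergence. Since
$\E x_t^2=\eta^2\vartheta^{2k+2}(\kappa-1)\kappa^k$, we get
\[
\mathrm{KL}(\mathbb{Q}_1,\mathbb{Q}_{-1})\le4n(T+1)\E x_t^2
\le8N\eta^2(\vartheta^2\kappa)^{k+1}.
\]
Let $k$ be the largest integer for which $16N(\vartheta^2\kappa)^{k+1}\ge1$. Because
$\vartheta^2=c_0^2\delta^2k^{-1/\ell}$, we have $k=\{\ell+o(1)\}\log N/\log\log N$. Choose
$\eta\le1$ so that $16N\eta^2(\vartheta^2\kappa)^{k+1}=1$. Pinsker's inequality bounds the
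total variation distance by $1/2$, and~(\ref{gap}) becomes
\[
\Delta=\frac{\kappa-1}{4(1-\gamma)\sqrt\kappa}\,N^{-1/2}(\gamma^2\kappa)^{k/2}.
\]

Proof of part~\ref{l2}: Take $k=T$ and $\eta=1$. Let $\mathcal{I}$ be a nonempty subset of
$\{0,\ldots,T\}$ with smallest element $t_0$. In $\prod_{t\in\mathcal{I}}x_t$, the treatment
$A^{t_0-k}$ occurs only in the factor $\rho(A^{t_0-k})-1$ of~(\ref{signal}). This factor has
mean zero, and the treatment is unobserved because $t_0-k\le0$. Hence
$\E(\prod_{t\in\mathcal{I}}U^t\mid A^1,\ldots,A^T)=0$ for every such $\mathcal{I}$. The
utilities are thus uniform and independent of the observed treatments, and
$\mathbb{Q}_1=\mathbb{Q}_{-1}$. By~(\ref{gap}), $\Delta\ge c^TT^{-T/(2\ell)}$ for some $c>0$.
\end{proof}

\begin{proof}[Proof of the claims in Remark~\ref{variants}]
For (i), we have $m=o(\log n)$ and $\exp(Cb^{2\ell})=n^{o(1)}$ for every $\ell$, and
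$n\le(b^2\kappa)^m\le nb^2\kappa$ as before. Apply~(\ref{master}). For (ii), the class
$\{f_{k,\pi}:\pi\in\Pi\}$ is bounded by $c_0^{-k-1}$, and an $\epsilon$-bracket for $\Pi$
yields a bracket for this class of $L_2$-size at most $2(k+1)c_0^{-k-1}\epsilon$. The
bracketing maximal inequality \citep[Theorems 2.14.2 and 2.14.5]{vaart} then bounds the $L_2$
norm of $\sup_\pi|\G_nf_{k,\pi}|$ by $C(k+1)c_0^{-k-1}$, where $C$ depends on the bracketing
integral. So~(\ref{master}) holds with $\kappa=c_0^{-2}$ and an extra factor $m$ in
$\epsilon_n$, which is absorbed in~(\ref{circle}).

For (iii), use $\varepsilon=1/(4k)$ in the proof of Theorem~\ref{main.lower}. Each transition
density is a product of $k+1$ factors in $[1-\varepsilon,1+\varepsilon]$, so it lies in
$[1/2,2]$, and now $k=\{1/2+o(1)\}\log N/\log\log N$. For (iv), use $\varepsilon=1/2$, so that
$k$ is of order $\log N$.
\end{proof}

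\begin{proof}[Proof of Lemma~\ref{linear.lem}]
Let $V_\beta=(I-\gamma P_{\pi_\beta})^{-1}r_{\pi_\beta}$ be the state-value function. Because
the states are bounded, $\beta\mapsto V_\beta$ is real analytic in the supremum norm. Its
coordinates $\theta_1(\beta),\ldots,\theta_q(\beta)$ in a basis of the span are therefore real
analytic on the ball. Real analytic functions on a ball form an integral domain. In its field
of fractions, the $\theta_j$ generate a field $\mathbb{K}$ of transcendence degree at most $q$
over $\mathbb{R}$.

Let $Q_\beta(\bs,a)=\E\{U^t+\gamma V_\beta(\bS^{t+1})\mid\bS^t=\bs,A^t=a\}$ and
$h_\beta(\bs)=Q_\beta(\bs,1)-Q_\beta(\bs,0)$. The Bellman equation reads
\[
V_\beta(\bs)-Q_\beta(\bs,0)=\pi_\beta(1;\bs)h_\beta(\bs).
\]
For fixed $\bs$, the left side and $h_\beta(\bs)$ are affine in the $\theta_j(\beta)$. Let
$\mathcal{E}$ be the set of states for which $\beta\mapsto h_\beta(\bs)$ is not identically
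zero. For $\bs\in\mathcal{E}$, the function $\beta\mapsto\pi_\beta(1;\bs)$ belongs to
$\mathbb{K}$, and so does $\beta\mapsto\exp(\bs^\T\beta)$. Exponentials with distinct exponents
are linearly independent. States that are linearly independent over the rationals therefore
give algebraically independent elements of $\mathbb{K}$. It follows that $\mathcal{E}$ lies in
a rational vector space of dimension at most $q$, and so is countable.

For any policy $\pi$ and any $\beta$ in the ball, telescoping gives
\[
V_\cR(\pi)-V_\cR(\pi_\beta)=\sum_{k\ge0}\gamma^k\int
P_\pi^k\left(\{\pi(1;\cdot)-\pi_\beta(1;\cdot)\}h_\beta\right)\mathrm{d}\cR .
\]
Each term is zero, because $h_\beta$ vanishes off $\mathcal{E}$ and the law of the state has no
atoms at any time.
\end{proof}

\begin{lem} \label{stability.lem}
Let assumption~\ref{density.assume} hold, let $b\ge1$, and let $M=\exp(Cb^{2\ell})$ be the
bound in Lemma~\ref{fredholm.lem}. Put $R_\pi=\widehat F_\pi-[F_\pi]$. For every
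$\pi\in\Pi$ and every $z$ with $|z|=x\in(0,1)$,
\[
\left|\widetilde F_\pi(z)-F_\pi(z)\right|\le\frac{4\sqrt m\,M^2}{(1-x)^{2K^2}}
\left(1+\|R_\pi\|_b\right)\left\{\|R_\pi\|_x+(x/b)^m\right\}.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{stability.lem}]
Drop the subscript $\pi$, and put $\delta=(1-x)^{K^2}$ and $\tau=(x/b)^m$. The norm
$\|\cdot\|_b$ is submultiplicative, increasing in $b$, and not increased by truncation. Also,
$|h(z)-[h](z)|\le\tau\|h\|_b$ for every power series $h$.

Both $F(z)$ and $\widetilde F(z)$ lie in the disc of radius $(1-x)^{-1}\le1/\delta$. If
$M\tau>\delta/2$, the error is at most $2/\delta\le4M\tau/\delta^2$, and the claim holds.
Suppose instead that $M\tau\le\delta/2$. Then $|[D](z)|\ge\delta-M\tau\ge\delta/2$, so
$D^\circ=[D]/[D](z)$ is feasible in~(\ref{criterion}). Since $[D\widehat F]=[H]+[DR]$,
\[
Q(D^\circ)^{1/2}\le\|D^\circ\|_b+\|[D^\circ\widehat F]\|_b\le\frac{2M}{\delta}(1+\|R\|_b).
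\]
Write $\widehat H=[\widehat D\widehat F]$. The Cauchy--Schwarz inequality and
$Q(\widehat D)\le Q(D^\circ)$ give
\[
\|\widehat D\|_b+\|\widehat H\|_b\le\widehat M:=\frac{2\sqrt{2m}\,M}{\delta}(1+\|R\|_b).
\]
Now let $G=\widehat HD-\widehat DH$. Because $H=DF$, its low order part is
$[G]=[D\widehat DR]$, and so $|[G](z)|\le M\widehat M\|R\|_x$. Its remaining part satisfies
$|G(z)-[G](z)|\le\tau\|G\|_b\le\tau M\widehat M$. Finally, $\widehat D(z)=1$ gives
$G(z)=D(z)\{\widehat H(z)-F(z)\}$. Therefore,
\[
|\widehat H(z)-F(z)|\le\delta^{-1}M\widehat M\left(\|R\|_x+\tau\right).
\]
Projection onto a disc that contains $F(z)$ does not increase the error.
\end{proof}

\begin{lem} \label{maximal.lem}
Let assumption~\ref{entropy.assume} hold and let $n\ge2$. Suppose that $h_\pi$, $\pi\in\Pi$,
are functions of a trajectory with $|h_\pi|\le B$, $\mathrm{var}(h_\pi)\le\sigma^2$, and
$|h_\pi-h_{\pi'}|\le Bj^{-1}\sum_{t=1}^j|\pi-\pi'|(A^t;\bS^t)$ for some $j\le T$. Then, for a
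constant $C$ depending only on $c_1$ and $d$, and every $\epsilon>0$,
\begin{align*}
\left(\E\sup_\pi|\G_nh_\pi|^2\right)^{1/2}
&\le C\left(\sigma\sqrt{\log n}+Bn^{-1/2}\log n\right),\\
\left(\E\sup_{\|\pi-\pi'\|_*\le\epsilon}|\G_n(h_\pi-h_{\pi'})|^2\right)^{1/2}
&\le CB\left(\epsilon\sqrt{\log n}+n^{-1/2}\log n\right).
\end{align*}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{maximal.lem}]
Consider first $J$ functions $g_i$ that are bounded by $2B$ and have variance at most $s^2$.
Bernstein's inequality, a union bound, and integration of the tail give
\begin{equation} \label{bernstein}
\left(\E\max_i|\G_ng_i|^2\right)^{1/2}\le
C\left\{s\sqrt{\log(2J)}+Bn^{-1/2}\log(2J)\right\}.
\end{equation}
Cover $\Pi$ by at most $(c_1n)^d$ brackets $[l_i,u_i]$ of size $1/n$, with
$0\le l_i\le u_i\le1$, and choose a policy $\pi_i\in\Pi$ in each. Let
$g_i=Bj^{-1}\sum_{t\le j}(u_i-l_i)(A^t;\bS^t)$. Then $0\le g_i\le B$ and
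$(\E g_i^2)^{1/2}\le B/n$. For $\pi$ in the $i$th bracket, $|h_\pi-h_{\pi_i}|\le g_i$, so that
\[
|\G_n(h_\pi-h_{\pi_i})|\le\sqrt n(\E_ng_i+\E g_i)\le|\G_ng_i|+2Bn^{-1/2}.
\]
By~(\ref{bernstein}), the maximum of the right side over $i$ has $L_2$ norm at most
$CBn^{-1/2}\log n$. The first claim follows by applying~(\ref{bernstein}) to the $h_{\pi_i}$.
For the second, apply it to the differences $h_{\pi_i}-h_{\pi_{i'}}$ with
$\|\pi_i-\pi_{i'}\|_*\le\epsilon+2/n$, whose standard deviations are at most
$B(\epsilon+2/n)$.
\end{proof}

\end{document}
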